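\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Nested Alternating Optimization in Quantitative MRI:\\
A Lower Bound for the Worst-Case Rate and an Example of Nonconvergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we ask how far the global convergence theory of Dong, Hinterm\"uller and Sirotenko for dictionary-regularized quantitative MRI can be improved. Their nested Levenberg--Marquardt method reduces the slope of the objective at the rate $n^{-1/2}$, and convergence of its iterates was left open. We fix the Bloch model, equidistant Cartesian sampling and the regularization parameters, and choose only the data and the initial value. The pulse sequence is generic and sufficiently long, the sparsity weight avoids three values, and the parameter maps equal their lower bounds on the boundary. First, given $\eps>0$, a sequence length depending on $\eps$, and a large $n$, we construct data of norm $O((\log n)^7)$ for which the slope stays above $c\,n^{-1/2-\eps}$ during the first $n$ iterations. Second, if the gradient penalty is small relative to the dictionary penalty, we construct smooth data for which the parameter maps accumulate at a whole circle of local minimizers. The Kurdyka--{\L}ojasiewicz inequality then fails in function space, although the Bloch map is analytic. Both results hold for open sets of initial values and for all inner tolerances.
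\end{abstract}

\section{Introduction}
Quantitative magnetic resonance imaging (qMRI) aims at maps $u=(\rho,T_1,T_2)$ of the proton density and the relaxation times of a tissue. Magnetic resonance fingerprinting \cite{Ma} encodes these maps in $L$ undersampled Fourier measurements. Model-based methods \cite{DHP} recover them from a nonlinear equation $F(u)=f^\delta$, where $F$ contains the time-discrete Bloch dynamics. Dong, Hinterm\"uller and Sirotenko \cite{DHS} regularize this equation in function space by orthogonal dictionary learning \cite{RB}. They minimize
\begin{equation}\label{eq:J}
J(u,z)=\frac12\|F(u)-f^\delta\|^2+\frac\alpha2\|\nabla u\|_{L^2}^2
+\lambda\sum_{i=0}^2\Big(\frac12\|P\mathbb D^{\mathfrak h}u_i-D_iC_i\|_F^2+\beta\|C_i\|_1\Big)
\end{equation}
under pointwise bounds on $u$. Here $z=(D_i,C_i)_i$ collects the dictionaries and the sparse coefficients. Their algorithm alternates between an inner loop for $z$ and one Levenberg--Marquardt step for $u$. Their global result \cite[Theorem~6]{DHS} gives
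\begin{equation}\label{eq:upper}
\min_{k\le n}\dist\big(0,\partial J(u^k,z^k)\big)\le Cn^{-1/2}
\end{equation}
and, under further assumptions, stationarity of cluster points. They prove convergence of the iterates only near minimizers that satisfy strong regularity conditions \cite[Theorem~7]{DHS}.

There is reason to expect more. The proof of \eqref{eq:upper} uses little beyond bounds on two derivatives of $F$, whereas the Bloch map is analytic and the dictionary term is semi-algebraic. In finite dimensions such an objective has the Kurdyka--{\L}ojasiewicz (KL) property, which is the usual route to convergence for one-step schemes \cite{ABS,FGP} and for nested schemes \cite{GSS}. For unconstrained analytic elliptic energies the corresponding inequality is Simon's theorem \cite{Sim}. For the present algorithm the KL property would give convergence of $u^k$ and the asymptotic rate $o(1/n)$. The two results summarized next limit what can be gained in these directions.

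\paragraph{Contributions}
Both results concern equidistant Cartesian undersampling by a factor $r\ge1$, under the conventions of Section~\ref{sec:model} and Assumption~\ref{ass}. The assumption excludes three values of $\beta$ and a null set of sufficiently long pulse sequences.
\begin{enumerate}
\item \emph{The exponent in \eqref{eq:upper} is optimal in the limit of long pulse sequences} (Theorem~\ref{thm:rate}). Let $Q\ge7$ and $L\ge\max\{r,2\}\binom{Q+2}2$. For every large $n$ there are data of norm $O((\log n)^7)$ and an open set of initial values for which the left side of \eqref{eq:upper} is at least $c\,n^{-1/2-3/(Q-6)}$. The constant in \eqref{eq:upper} is polynomial in the size of the data. Hence no estimate of that type holds for all pulse sequences with an exponent larger than $1/2$.

The known sharpness results for this rate use objectives designed for the purpose, with iterates that travel to infinity \cite{CGT} or with minimizers at a growing distance \cite{CDHS}. Here the nonlinearity is prescribed and the iterates stay in a fixed bounded set. We start from Nesterov's Chebyshev--Rosenbrock function, whose exponentially long valley was studied in \cite{GO,Jar}. We couple two such chains out of phase, which removes their sharp turns, and embed them in the maps $T_1,T_2$. The idea of realizing finite-dimensional dynamics on the kernel of a Schr\"odinger operator is taken from Pol\'a\v cik \cite{Pol}.

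\item \emph{The parameter maps need not converge} (Theorem~\ref{thm:circle}). Let $L\ge6\max\{r,2\}$ and $75\alpha\le\lambda(K-1)$, where $K$ is the patch dimension. There are smooth data and an open set of initial values for which the cluster set of $(u^k)$ is a circle of local minimizers. In particular $J$ is not a KL function.

The classical spiral examples \cite{PdM,AMA} and their parabolic versions \cite{PS} depend non-analytically on the unknown. In our example the dependence is analytic, and the pointwise bound turns smooth data into a spiral potential. Colombo, Spolaor and Velichkov \cite{CSV} pointed out that Simon's method does not cover obstacle constraints, and they proved {\L}ojasiewicz inequalities for particular obstacle energies. Our moving object is a perturbation of the compactly supported Bessel profile of Carlen and Loss \cite{CL}. Freely sliding profiles in a one-dimensional obstacle problem appear in \cite{ARS}.
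\end{enumerate}

\section{The reconstruction problem and the algorithm}\label{sec:model}
\subsection{Formulation of the problem}
Let $\Omega=(0,1)^2$ and $u=(u_0,u_1,u_2)=(\rho,T_1,T_2)$. A pulse sequence consists of $L$ repetition times $t_l>0$ and $L$ flip angles in $(0,2\pi)$. Let $R_l$ be the rotation by the $l$-th flip angle about the first axis, and let $m_0\ne0$ be parallel to the third axis. The signal is $\pi_l(u)=\rho\,\big((m_l)_1+\mathrm i(m_l)_2\big)$, where
\[
m_l=\operatorname{diag}(e^{-t_l/T_2},e^{-t_l/T_2},e^{-t_l/T_1})\,R_lm_{l-1}+(0,0,1-e^{-t_l/T_1})^\top .
\]
We set $F(u)=(S_l\mathcal F\pi_l(u))_{l=1}^L$. Here $\mathcal F:L^2(\Omega)\to\ell^2(\mathbb Z^2)$ is the Fourier transform, and $S_l$ keeps the frequencies whose first coordinate is congruent to $l$ modulo $r$.

The operator $\mathbb D^{\mathfrak h}$ takes means over the cells of the grid of width $\mathfrak h=1/N$. The operator $P$ lists all $N^2$ patches of $\sqrt K\times\sqrt K$ cells, with periodic wrap-around. We put $J=+\infty$ unless every $D_i$ is orthogonal and
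\[
v:=u-a\in\cK:=\{v\in H_0^1(\Omega,\R^3):0\le v\le b-a\}.
\]
For functions we write $\|v\|=\|\nabla v\|_{L^2}$. Outside a neighbourhood of the box $[a,b]$ we modify $\pi_l$ so that it is smooth with compact support. This changes neither $J$ nor the algorithm.

\begin{assumption}[Of order $Q\ge2$]\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] We have $\alpha,\lambda,\beta>0$, $r\le N$ and $2\le\sqrt K\le N$. Moreover $0<a_i<b_i$ and $\beta\ne a_i\sqrt K$ for $i=0,1,2$.
\item[(A2)] For every residue class $I\subset\{1,\dots,L\}$ modulo $r$, the vectors $(\partial_{T_1}^i\partial_{T_2}^j\pi_l(a))_{l\in I}$ with $i+j\le Q$ are linearly independent over $\mathbb C$.
\end{itemize}
\end{assumption}

\begin{remark}
If $L\ge\max\{r,2\}\binom{Q+2}2$, then (A2) holds for all pulse sequences outside a closed null set; see Appendix~B. In \cite[Assumption~1]{DHS}, zero boundary values are combined with a positive lower bound, which leaves no admissible function. We keep the positive bounds and use $a$ as the boundary value. The Bloch map is then analytic on the whole box.
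\end{remark}

\subsection{Descent properties of the algorithm}
One iteration of \cite[Algorithm~2]{DHS} first performs proximal alternating updates of $z$, at least one, until the step length falls below a tolerance. It then linearizes $F$ at $u^k$, adds $\frac{\lambda_k}2\|u-u^k\|^2$, and minimizes over the admissible $u$. Backtracking yields a bounded $\lambda_k\ge C_{\rm desc}$ and a decrease of at least $\frac12C_{\rm desc}\|u^{k+1}-u^k\|^2$, where $C_{\rm desc}>0$ is chosen by the user. We let the outer loop run indefinitely and write $J_k=J(u^k,z^k)$ and $s_k=\dist(0,\partial J(u^k,z^k))$.

\begin{lemma}[Descent properties]\label{lem:descent}
For all inner tolerances, the iterates satisfy the following with $\sigma=C_{\rm desc}/2$:
\begin{itemize}
\item[(D1)] $J_{k+1}+\sigma\|u^{k+1}-u^k\|^2\le J(u^k,z^{k+1})\le J_k$,
\item[(D2)] $\langle\nabla_uJ(u^k,z^{k+1}),u^{k+1}-u^k\rangle\le-\sigma\|u^{k+1}-u^k\|^2$,
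\item[(D3)] $\sigma's_{k+1}^2\le J_k-J_{k+1}$.
\end{itemize}
Here $\nabla_u$ acts on the smooth part of $J$, and $1/\sigma'$ is bounded by a polynomial in $\|f^\delta\|$ and $J_0$.
\end{lemma}
\begin{proof}
The acceptance test and the monotonicity of the inner loop give (D1). The model in the $u$-step is $\lambda_k$-strongly convex and has the same gradient as $J$ at $u^k$. Comparing its values at $u^k$ and $u^{k+1}$ gives (D2).

Let $\ell$ be the length of the last inner step. By \cite[Definition~1 and Appendix~A]{DHS}, the inner loop lowers $J$ by at least $c\ell^2$ and ends with $\dist(0,\partial_zJ(u^k,z^{k+1}))\le C\ell$. The optimality condition for $u^{k+1}$ then gives $s_{k+1}\le C(\|u^{k+1}-u^k\|+\ell)$, and (D3) follows. The Lipschitz constants involved, and hence $\lambda_k$, are polynomially bounded in $\|f^\delta\|$ and in $\|C_i\|_1\le J_0/(\lambda\beta)$.
\end{proof}

\noindent Summing (D3) gives \eqref{eq:upper}. From now on we use only (D1)--(D3).

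\begin{lemma}[No jumps]\label{lem:jump}
Assume (D1) and (D2), and let $\Lambda\ge\sigma$ be a Lipschitz constant of $\nabla_uJ(\cdot,z^{k+1})$. Suppose that $J(u,z)\ge J_k-E$ whenever $\|u-u^k\|\le\eps$, and that $E<\sigma^2\eps^2/(2\Lambda)$. Then $\|u^{k+1}-u^k\|\le\min\{\eps,\sqrt{E/\sigma}\}$.
\end{lemma}
\begin{proof}
If the step were longer than $\eps$, we could follow it for the length $\sigma\eps/\Lambda\le\eps$. By (D2), this lowers $J(\cdot,z^{k+1})$ by at least $\sigma^2\eps^2/(2\Lambda)>E$, which is impossible. The second bound now follows from (D1).
\end{proof}

\subsection{Elimination of the dictionary}
Let $H(v)$ be the minimum over $z$ of the last term of \eqref{eq:J} at $u=a+v$. It depends only on the cell means of $v$. Let $\Phi(v)$ be the right side of \eqref{eq:J} with that term replaced by $H(v)$, so that $\zeta:=J-\Phi\ge0$. Let $s_\Phi(v)$ be the least $s\ge0$ such that
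\begin{equation}\label{eq:slope}
\Phi'(v)[v-v']\le s\|v-v'\|\quad\text{for all }v'\in\cK .
\end{equation}
Both constructions take place in the cell $\omega=(0,\mathfrak h)^2$.

\begin{lemma}[The dictionary term near a constant image]\label{lem:dict}
There are $\eps_0,C>0$, independent of the data, such that the following holds when all cell means of $v$ are at most $\eps_0$ in modulus.
\begin{itemize}
\item[(i)] $H$ is smooth, and $H'(0)$ is a constant function with three positive components. If $v$ vanishes outside $\omega$, then $H(v)=\hat H(\int v)$, where $\hat H''(0)$ is diagonal with entries at least $\lambda(K-1)N^4$.
\item[(ii)] If $v\in\cK$ and $\zeta(v,z)\le\eps_0$, then $s_\Phi(v)^2+\zeta(v,z)\le C\dist(0,\partial J(a+v,z))^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The computation is finite-dimensional and is given in Appendix~A.
\end{proof}

\subsection{Potentials generated by the data}
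Write $x^j=x+(j/r,0)$ modulo $1$ for the aliases of $x$. The projection $A_l=\mathcal F^{-1}S_l\mathcal F$ is given by $A_ly(x)=\frac1r\sum_{j=0}^{r-1}e^{-2\pi\mathrm ijl/r}y(x^j)$. We use data $f^\delta_l=F(a)_l+\mathcal Fy_l$ with bounded functions $y_l=A_ly_l$. Put
\[
\psi_l(v)=\pi_l(a+v)-\pi_l(a),\qquad Y(x,v)=-\operatorname{Re}\sum_l\overline{y_l(x)}\,\psi_l(v).
\]
We will freely subtract the same constant from $J$ and $\Phi$. Up to such a constant,
\[
\Phi(v)=\frac\alpha2\|v\|^2+\frac12\sum_l\|A_l\psi_l(v)\|_{L^2}^2+\int_\Omega Y(x,v)\,dx+H(v).
\]
For small cell means, $\Phi$ is therefore smooth and $\Phi'(v)=-\alpha\Delta v+\cN(v)$, where $|\cN(v)|\le C(1+\|y\|_\infty)$ and
\begin{equation}\label{eq:N}
|\cN(v)-\cN(v')|(x)\le C(1+\|y\|_\infty)\sum_j|v-v'|(x^j)+C\|v-v'\|_{L^1}.
\end{equation}
The aliases of $\omega$ are disjoint because $r\le N$. Hence, if $v$ vanishes outside $\omega$,
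\begin{equation}\label{eq:local}
\Phi(v)=\int_\omega\Big(\frac\alpha2|\nabla v|^2+W(x,v)\Big)dx+\hat H\Big(\int v\Big),\qquad W=Y+\frac1{2r}\sum_l|\psi_l|^2 .
\end{equation}
By the \emph{jet} of a function of $v\in\R^3$ we mean its derivatives $\partial_0$ and $\partial_1^i\partial_2^j$ with $1\le i+j\le Q$.

\begin{lemma}[Prescribing jets]\label{lem:jets}
Let $\bar v:\Omega\to\R^3$ be measurable with $\|\bar v\|_\infty$ sufficiently small. For every bounded measurable field of real jets there are data such that $Y(x,\cdot)$ has the given jet at $\bar v(x)$. The norm $\|y\|_\infty$ is at most a constant times the supremum of the jets.

If $\bar v=0$ and the jets belong to $C_c^\infty(\omega)$, then $y_l\in C_c^\infty(\Omega)$ depends linearly on the jets. In this case $Y(x,\cdot)$ is, for $x\in\omega$, a fixed linear function of the jet at $x$.
\end{lemma}
\begin{proof}
The values $y_l(x)$ are free for $x_1\in(0,1/r)$, and $y_l(x^j)=e^{2\pi\mathrm ijl/r}y_l(x)$. Consider the real linear map from $(y_l(x))_l$ to the $r$ jets of $Y(x^j,\cdot)$ at $\bar v(x^j)$. Suppose first that $\bar v=0$. Since $\partial_0\psi_l=\pi_l/\rho$, (A2) lets us prescribe the complex jet of $\sum_{l\in I}\overline{y_l(x)}\psi_l$ for each class $I$. The jets at the aliases are the negated real parts of the discrete Fourier transform of these $r$ jets. The map is therefore onto. It then has a bounded right inverse that depends continuously on $(\bar v(x^j))_j$ near zero, and we apply this inverse pointwise.
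\end{proof}

\section{A lower bound for the global rate}\label{sec:rate}
In this section Assumption~\ref{ass} holds with $Q\ge7$. We let $d$ be a large integer and put $\tau=2^{-d/(Q-6)}$. We write $A\lesssim B$ if $A\le Cd^CB$ with $C$ independent of $d$. Any positive power of $\tau$ absorbs such factors. A quantity is called \emph{negligible} if it is $O(\exp(-cd^{5/4}))$.

\subsection{A model energy}
We build $d$ rotors, each of which must turn twice as fast as the previous one. Let
\[
\gamma(\theta)=\big(\cos(\theta-\tfrac{2\pi}3),\,\cos(\theta+\tfrac{2\pi}3)\big),\qquad G(p)=p_1^2+p_1p_2+p_2^2-\tfrac34,\qquad T(t)=2t^2-1 .
\]
Then $\gamma$ is a regular parametrization of the ellipse $G=0$, and
\begin{equation}\label{eq:double}
T(\gamma_1(\theta))=\gamma_2(2\theta),\qquad T(\gamma_2(\theta))=\gamma_1(2\theta).
\end{equation}

Fix concentric open squares $S\Subset S'\Subset\omega$. In this subsection we use coordinates in which $S=(-3,d+3)^2$. This preserves Dirichlet integrals and changes other integrals by a factor of order $d^2$. Fix $\varphi\in C^\infty(\R)$ that is positive on $(-1,1)$, vanishes elsewhere, equals $1$ on $[-\frac34,\frac34]$, and equals $\exp(-1/(1-|t|))$ for $|t|<1$ near $1$. For $0\le i\le d$ define
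\[
\Theta_i^1(x)=\varphi\big(\tfrac{x_1-i}2\big)\,\varphi\big(4(x_2-i)\big),\qquad\Theta_i^2(x)=\Theta_i^1(x_2,x_1),\qquad X_i^c=\{\Theta_i^c>0\}.
\]
For fixed $c\in\{1,2\}$ the rectangles $X_i^c$ have mutual distance at least $\frac12$. Let $Z_{ij}$ be the square of side $\frac14$ centred at $(j,i)$, and let $\langle\cdot\rangle_{ij}$ denote the mean over it. If $|i-j|\le1$, then $\Theta_i^1=\Theta_j^2=1$ on $Z_{ij}$.

Put $V_c=\min\{\Delta\Theta_i^c/\Theta_i^c,\,d^5\}$ on $X_i^c$ and $V_c=d^5$ on the rest of $S'$. Let $q_c(h,h')=\int_\omega\nabla h\cdot\nabla h'+\int_{S'}V_chh'$. For $w\in H_0^1(\omega,\R^2)$ define
\begin{align*}
\cE(w)={}&\frac12\sum_{c=1}^2q_c(w_c,w_c)+\frac{\tau^2}2\sum_{i=1}^d\langle G(w)^2\rangle_{ii}\\
&+\frac{\tau^3}2\sum_{i=1}^{d-1}\Big(\big\langle(w_2-T(w_1))^2\big\rangle_{i,i+1}+\big\langle(w_1-T(w_2))^2\big\rangle_{i+1,i}\Big)+\tau^4\langle w_1\rangle_{11}.
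\end{align*}
We call the last three groups of terms the \emph{rotors}, the \emph{links} and the \emph{tilt}. The functions $\Theta_0^c$ enter none of them. They will keep the cell means constant.

\begin{lemma}[Soft modes]\label{lem:modes}
For large $d$, each $\Theta=\Theta_i^c$ and $X=X_i^c$ satisfy the following with a fixed $c_0>0$.
\begin{itemize}
\item[(i)] $\|(-\Delta+V_c)\Theta\|_\infty$ is negligible.
\item[(ii)] If $h\in H^1(X)$ and $\int h\Theta=0$, then $\int_X|\nabla h|^2+V_ch^2\ge c_0\|h\|^2_{H^1(X)}$.
\item[(iii)] There is a Lipschitz cutoff $\varpi$, equal to $1$ on $X$ and supported within distance $\frac18$ of $X$, with $|\nabla\varpi|\lesssim1$ and the following property. If $h\in H_0^1(\omega)$, $\int h\Theta=0$ and $\|h\|_{L^2}\lesssim1$, then $q_c(h,\varpi^2h)\ge c_0\|\varpi h\|_{H^1}^2$ up to a negligible error.
\end{itemize}
\end{lemma}
\begin{proof}
The function $V=\Delta\Theta/\Theta$ is bounded below, and it is comparable to $\dist(\cdot,\partial X)^{-4}$ near $\partial X$. It exceeds $d^5$ only within distance $Cd^{-5/4}$ of $\partial X$, where $\Delta\Theta$ is negligible. This gives (i).

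If (ii) fails, there are $h_d\perp\Theta$ of unit $H^1(X)$-norm for which the integral is at most $o(1)$ along a subsequence. A weak limit $h$ is nonzero, since otherwise the integrals would be at least $1-o(1)$. By monotone convergence, $\int_X|\nabla h|^2+Vh^2\le0$. The growth of $V$ allows us to cut $h$ off near $\partial X$, with convergence in the form norm. For compactly supported functions the form equals $\int\Theta^2|\nabla(h/\Theta)|^2$. Hence $h$ is a multiple of $\Theta$, contradicting $h\perp\Theta$.

For (iii) take $\varpi=(e^{-d^2\dist(\cdot,X)}-e^{-d^2/8})_+/(1-e^{-d^2/8})$. We have $q_c(h,\varpi^2h)=q_c(\varpi h,\varpi h)-\int|\nabla\varpi|^2h^2$. Where $\nabla\varpi\neq0$ we have $V_c=d^5$, and $|\nabla\varpi|^2\le2d^4\varpi^2$ up to a negligible term. Now apply (ii).
\end{proof}

\noindent We decompose $w_c=\sum_{i=0}^dp_{i,c}\Theta_i^c+h_c$ with $\int h_c\Theta_i^c=0$, and we set $p_i=(p_{i,1},p_{i,2})$.

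\begin{lemma}[The valley]\label{lem:valley}
If $\|w\|_{L^2}\lesssim1$, then $-\cE(w)\lesssim\tau^4$. If in addition $\cE(w)\lesssim\tau^4$, then $p_i=(1+\nu_i)\gamma(\theta_i)$ for $1\le i\le d$, and $\theta_{i+1}\equiv2\theta_i+\delta_i$ modulo $2\pi$ for $1\le i<d$, where
\[
\|h\|\lesssim\tau^2,\qquad|\nu_i|\lesssim\tau,\qquad|\delta_i|\lesssim\tau^{1/2}.
\]
\end{lemma}
\begin{proof}
We have $|p_i|\lesssim1$. By Lemma~\ref{lem:modes}, $q_c(w_c,w_c)\ge c_0\|h_c\|^2$ up to a negligible error. The rotors and links are nonnegative, and the modulus of the tilt is $\lesssim\tau^4$. This proves the first claim. Under the second hypothesis each nonnegative term is thus $\lesssim\tau^4$. We obtain in turn $\|h\|\lesssim\tau^2$, then $|G(p_i)|\lesssim\tau$, and then, by \eqref{eq:double}, $|\gamma(\theta_{i+1})-\gamma(2\theta_i)|\lesssim\tau^{1/2}$.
\end{proof}

\noindent The slope along this valley is of order $\tau^42^{-d}$, while the deviations allowed by Lemma~\ref{lem:valley} are much larger. The next lemma shows that they cannot cancel the slope.

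\begin{lemma}[Transmission of the torque]\label{lem:torque}
Let $w$ satisfy both hypotheses of Lemma~\ref{lem:valley}, as well as $\|w\|_\infty\lesssim1/\tau$ and $|\theta_1|\le\frac12$. Put $\varsigma=\tau^52^{-d}$. For large $d$ it is impossible that
\begin{equation}\label{eq:test}
|\cE'(w)\xi|\lesssim\varsigma\|\xi\|+\tau\varsigma^2\|\xi\|_\infty
\end{equation}
for all bounded $\xi\in H_0^1(S,\R^2)$ with $\int\xi=0$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:test} holds. Subtracting multiples of $\Theta_0^c$ and using Lemma~\ref{lem:modes}(i), we may drop the condition $\int\xi=0$. Define deformations $\kappa_i$ and torques $\mu_i$ by
\begin{gather*}
\kappa_i=|\nu_i|+\sum_c\|h_c\|_{H^1(X_i^c)}\quad(1\le i\le d),\qquad\kappa_0=\kappa_{d+1}=0,\\
\mu_0=\tau\gamma_1'(\theta_1),\qquad\mu_i=|\gamma'(2\theta_i)|^2\delta_i\quad(1\le i<d),\qquad\mu_d=0 .
\end{gather*}
Note that $\kappa_i\lesssim\tau$ and $\mu_0\ge\tau/2$. By \eqref{eq:double} and the Sobolev embedding, the two residuals of the $i$-th link are the components of
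\begin{equation}\label{eq:residual}
\delta_i\gamma'(2\theta_i)+O(\delta_i^2+\kappa_i+\kappa_{i+1}),
\end{equation}
with the error measured in $L^2$ of the respective square. Let $B_i=|\mu_{i-1}|+|\mu_i|+\kappa_{i-1}+\kappa_i+\kappa_{i+1}$. For each $1\le i\le d$ we use three kinds of test functions.

First, test the component $c$ with $\varpi^2h_c$, where $\varpi$ is the cutoff of $X_i^c$. On $Z_{ii}$ we have $G(w)=O(\kappa_i)$ in $L^2$. Lemma~\ref{lem:modes} and \eqref{eq:residual} therefore give
\[
\|\varpi h_c\|_{H^1}^2\lesssim(\tau^2\kappa_i+\tau^3B_i+\varsigma)\|\varpi h_c\|_{H^1}+\varsigma^2 .
\]
Second, test with $\xi_c=\gamma_c(\theta_i)\Theta_i^c$. The forms $q_c$ contribute a negligible amount, and the links and the tilt contribute $O(\tau^3B_i)$. The rotor contributes $\tau^2\big(\frac94\nu_i+O(\nu_i^2+\sum_c\|h_c\|_{H^1(X_i^c)})\big)$. Together the two tests yield
\begin{equation}\label{eq:deform}
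\kappa_i\lesssim\tau B_i+\varsigma/\tau^2 .
\end{equation}

Third, test with $\xi_c=\gamma_c'(\theta_i)\Theta_i^c$. Since $\nabla G(\gamma)\cdot\gamma'=0$, the rotor contributes $O(\tau^2\kappa_i^2)\lesssim\tau^3\kappa_i$. In this direction the residuals of link $i-1$ have derivative $\gamma'(2\theta_{i-1})+O(\delta_{i-1})$. Those of link $i$ have derivative $-2\gamma'(2\theta_i)+O(\kappa_i)$. For $i=1$ the tilt contributes exactly $\tau^3\mu_0$. With \eqref{eq:residual} we obtain
\begin{equation}\label{eq:balance}
|\mu_{i-1}-2\mu_i|\lesssim\kappa_{i-1}+\kappa_i+\kappa_{i+1}+\tau^{1/2}(|\mu_{i-1}|+|\mu_i|)+\varsigma/\tau^3 .
\end{equation}

Let $\kappa^*=\max_i2^i\kappa_i$ and $\mu^*=\max_i2^i|\mu_i|\ge\tau/2$. From \eqref{eq:deform} we get $\kappa^*\lesssim\tau(\mu^*+\kappa^*)+\tau^3$, and so $\kappa^*\lesssim\tau\mu^*$. Now multiply \eqref{eq:balance} by $2^{i-1}$ and telescope, starting from $\mu_d=0$. This gives
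\[
\mu^*\lesssim\kappa^*+\tau^{1/2}\mu^*+\tau^2\lesssim\tau^{1/2}\mu^*,
\]
which is false for large $d$.
\end{proof}

\subsection{Realization of the model energy by the data}
We return to the original coordinates and write $\cE(w)=\frac12\|w\|^2+\int_{S'}\mathcal P(x,w)\,dx$. Here $\mathcal P$ is a polynomial of degree at most four in $w$. We identify $w$ with $(0,w_1,w_2)$. Choose $\chi\in C_c^\infty(S')$ and $\tilde\chi\in C_c^\infty(\omega)$ with values in $[0,1]$ such that $\chi=1$ on $S$ and $\tilde\chi=1$ on $S'$. Put $\bar v=\vartheta\chi\,(0,1,1)$, where $\vartheta>0$ is small and independent of $d$.

We apply Lemma~\ref{lem:jets} at $\bar v$. Outside $S'$ we prescribe the zero jet. On $S'$ we prescribe $\partial_0Y=0$ and require that
\begin{equation}\label{eq:design}
W(x,\bar v+\tau w)+\tau\big(\hat H'(\textstyle\int\bar v)-\alpha\Delta\bar v\big)\cdot w-\alpha\tau^2\mathcal P(x,w)
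\end{equation}
has vanishing $w$-derivatives of orders $1,\dots,Q$ at $w=0$. The polynomial $\tau^2\mathcal P(x,\cdot/\tau)$ has coefficients $O(d^7)$. Hence $\|y\|_\infty\le Cd^7$.

Let $\mathcal U=\{v\in\cK:\|v-\bar v\|\le d^2\tau\}$. For $v\in\mathcal U$ define $\tilde v\in\cK$ by setting $\tilde v_0=0$ and projecting $v_1,v_2$ pointwise onto $[\vartheta(\chi-\frac12),\,2\vartheta\tilde\chi]$. Put
\[
e=v-\tilde v,\qquad w=(\tilde v-\bar v)/\tau\in H_0^1(\omega,\R^2).
\]
The projection fixes $\bar v$, so $\|w\|_{L^q}\lesssim1$ for each fixed $q<\infty$. Also $\|w\|_\infty\lesssim1/\tau$.

\begin{lemma}[Reduction to the model]\label{lem:transfer}
After subtracting a suitable constant from $\Phi$, the following holds for $v\in\mathcal U$.
\begin{itemize}
\item[(i)] Up to an error $\lesssim\tau^{Q+1}$ we have $\Phi(v)\ge\alpha\tau^2\cE(w)+\frac\alpha4\|e\|^2+c\tau^2|\int w|^2$. Equality holds up to such an error if $e=0$, $\supp w\subset S$ and $\int w=0$.
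\item[(ii)] If $s_\Phi(v)\le\tau^Q$, then \eqref{eq:test} holds for all bounded $\xi\in H_0^1(S,\R^2)$ with $\int\xi=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $o$ denote, componentwise, the bound that $\tilde v$ attains where $e\ne0$. Integrating by parts separately against the positive and negative parts of $e$ gives, for $t\in[0,1]$,
\[
\Phi'(\tilde v+te)e=\alpha t\|e\|^2+\int\big(\cN(\tilde v+te)-\alpha\Delta o\big)\cdot e .
\]
Put $M(x)=\sum_j|v-\bar v|(x^j)$, so that $\|M^Q\|_{L^2}\lesssim\tau^Q$. We claim that the integrand is at least $-Cd^CM^Q|e|$.

Consider the component $0$ anywhere, or the components $1,2$ outside $S'$. There $e\ge0$ and $\cN(\bar v)-\alpha\Delta o=H'(0)+O(\vartheta)\ge2c>0$. By \eqref{eq:N}, the factor in front of $e$ is at least $c-Cd^7M\ge-Cd^CM^Q$. For the components $1,2$ on $S'$, the condition $e\ne0$ forces $M\ge\vartheta/2$, and the claim follows from $|\cN|\lesssim1$. Hence
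\begin{equation}\label{eq:trunc}
\Phi'(\tilde v+te)e\ge\alpha t\|e\|^2-Cd^C\tau^Q\|e\|.
\end{equation}
Integration in $t$ gives $\Phi(v)\ge\Phi(\tilde v)+\frac\alpha4\|e\|^2-Cd^C\tau^{2Q}$. Now evaluate $\Phi(\tilde v)$ by \eqref{eq:local}, using \eqref{eq:design}, Taylor's formula and the uniform convexity of $\hat H$ near $0$. On $\omega\setminus S'$ the remaining terms $\frac1{2r}\sum_l|\psi_l(\tilde v)|^2$ and $\hat H'(\int\bar v)\cdot\tilde v$ are nonnegative. This proves (i).

For (ii), take $v'=\tilde v$ in \eqref{eq:slope} and use \eqref{eq:trunc} to get $\|e\|\lesssim\tau^Q$. On $S$ we have $\vartheta/2\le\tilde v_c\le2\vartheta$. Thus $v'=\tilde v\mp t\xi$ is feasible for $t=\vartheta/(2\|\xi\|_\infty)$. Now \eqref{eq:slope} and \eqref{eq:trunc} give
\[
|\Phi'(v)\xi|\lesssim\tau^Q\|\xi\|+\tau^{2Q}\|\xi\|_\infty .
\]
Replacing $v$ by $\tilde v$ costs $\lesssim\tau^Q\|\xi\|$. By \eqref{eq:design} and $\int\xi=0$, the same is true for replacing $\Phi'(\tilde v)\xi$ by $\alpha\tau\cE'(w)\xi$. Divide by $\tau$ and note that $\tau^{Q-1}=\varsigma$.
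\end{proof}

\begin{theorem}[Lower bound for the global rate]\label{thm:rate}
Let Assumption~\ref{ass} hold with $Q\ge7$, and let $\sigma>0$. There are $c,C>0$ such that, for every sufficiently large $n$, there exist data with $\|f^\delta\|\le C(\log n)^7$ and a nonempty relatively open set $\mathcal O\subset\dom J$ with the following property. Every sequence that starts in $\mathcal O$ and satisfies (D1) and (D2) stays in a bounded set independent of $n$, and
\[
\min_{0\le k\le n}\dist\big(0,\partial J(u^k,z^k)\big)\ge c\,n^{-\frac12-\frac3{Q-6}} .
\]
\end{theorem}
\begin{proof}
Choose $d$ with $n\le4^d<4n$, and take the data constructed above.

Step I: The iterates stay in the valley. Lemmas~\ref{lem:valley} and~\ref{lem:transfer} give $-\Phi\lesssim\tau^6$ on $\mathcal U$. If $v\in\mathcal U$ and $\Phi(v)<0$, then all conclusions of Lemma~\ref{lem:valley} hold, together with $\|e\|\lesssim\tau^3$ and $|\int w|\lesssim\tau^2$. The last bound gives $|p_0|\le Cd$, and therefore $\|v-\bar v\|\le Cd\tau$. Consequently
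\[
\mathcal O=\{(a+v,z):v\in\mathcal U,\ J(a+v,z)<0,\ |\theta_1|<\tfrac14\}
\]
is relatively open. It contains the point given by $v=\bar v+\tau w$ with $w_c=\frac d2\Theta_0^c-\frac12\sum_{i=1}^d\Theta_i^c$ and an optimal $z$. Indeed, at this point all $\theta_i$ vanish and $\cE(w)=-\tau^4/2$ up to a negligible error.

For a sequence starting in $\mathcal O$ we apply Lemma~\ref{lem:jump} inductively with $\eps=\tau$, $E\lesssim\tau^6$ and $\Lambda\lesssim1$. It shows that $v^k\in\mathcal U$ for all $k$. It follows that $\zeta(v^k,z^k)\lesssim\tau^6$ and $\sum_k\|v^{k+1}-v^k\|^2\lesssim\tau^6$. In particular the sequence is bounded independently of $n$.

Step II: The first rotor hardly moves. In one step each angle changes by $\lesssim\|v^{k+1}-v^k\|/\tau\lesssim\tau^2$. We can thus lift the angles to $\R$ with these small increments, in such a way that $|\theta_{i+1}^k-2\theta_i^k|\lesssim\tau^{1/2}$ for all $k$. Then $|\theta_1^k-2^{1-d}\theta_d^k|\lesssim\tau^{1/2}$. The Cauchy--Schwarz inequality gives $|\theta_d^k-\theta_d^0|\lesssim\sqrt k\,\tau^2$. Hence $|\theta_1^k|\le\frac12$ for all $k\le4^d$.

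Step III: The slope. For these $k$, Lemmas~\ref{lem:torque} and~\ref{lem:transfer}(ii) give $s_\Phi(v^k)>\tau^Q$. By Lemma~\ref{lem:dict}(ii),
\[
s_k\ge c\tau^Q=c\,(4^d)^{-\frac12-\frac3{Q-6}} .\qedhere
\]
\end{proof}

\begin{remark}
For the unshifted functional \eqref{eq:J} we have $J_0=O((\log n)^{14})$ on $\mathcal O$. Suppose that $\min_{k\le n}s_k\le Cn^{-\kappa}$ holds with a constant that is polynomial in $\|f^\delta\|$, $J_0$ and the norm of the initial value. Theorem~\ref{thm:rate} then forces $\kappa\le\frac12+\frac3{Q-6}$. For generic long pulse sequences this bound is $\frac12+O(\sqrt{r/L})$. Since (D3) was not used, exact global minimization in the $z$-step does not help.
\end{remark}

\section{Nonconvergence of the parameter maps}\label{sec:circle}
In this section Assumption~\ref{ass} holds with $Q=2$. We move the origin to the centre of $\omega$ and write $e_1=(0,1,0)$. Let $\mathsf J$ be the Bessel function of order zero, and let $j_1\approx3.8317$ be the first positive zero of $\mathsf J'$. We fix $R,\varrho_*>0$ with
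\begin{equation}\label{eq:par}
R+\varrho_*<\mathfrak h/2,\qquad j_1^2\alpha<\pi\lambda(K-1)(R/\mathfrak h)^4 .
\end{equation}
Such radii exist if $75\alpha\le\lambda(K-1)$, because $16j_1^2/\pi<75$.

Fix $\varrho_1>\varrho_*$ with $R+\varrho_1<\mathfrak h/2$. Let $\chi\in C_c^\infty(\omega)$ have values in $[0,1]$ and equal $1$ on an open disc $B\supset\overline{B_{R+\varrho_1}}$. We apply Lemma~\ref{lem:jets} at $\bar v=0$ with $\partial_1Y=c_1\chi+g$, $\partial_1^2Y=c_2\chi$ and all other entries zero. The constants $c_1,c_2$ and the function $g\in C_c^\infty(\omega)$ will be chosen below. Let $\Phi_0$ be the functional for $g=0$. On $\omega$, the function $g$ adds $g(x)\varphi(v)$ to $Y$, where $\varphi$ is now a fixed smooth function with $\varphi(te_1)=t+O(t^3)$.

\subsection{A stable droplet that can be translated}
For $|p|\le\varrho_1$ put $|h|_p=\int_\Omega(|h_0|+|h_2|)+\int_{\Omega\setminus B_R(p)}|h_1|$.

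\begin{lemma}[The droplet]\label{lem:drop}
There are $c_1,c_2$ and an arbitrarily small radial function $w\in C^{1,1}(\R^2)$ with support $\overline{B_R}$ such that $w_p=w(\cdot-p)e_1$ satisfies the following, uniformly for $|p|\le\varrho_1$.
\begin{itemize}
\item[(i)] We have $w\ge c(R-|x|)_+^2$, and $\Phi_0(w_p)$ is independent of $p$.
\item[(ii)] $\Phi_0'(w_p)$ is a bounded function. Its component $1$ vanishes on $B_R(p)$ and is at least $c>0$ elsewhere. Its other components are at least $c$ on $\Omega$.
\item[(iii)] If $\int(x-p)h_1\,dx=0$, then $\Phi_0''(w_p)[h,h]+C|h|_p^2\ge c\|h\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
On $B$ the density $W$ in \eqref{eq:local} does not depend on $x$. We restrict $W$ and $\hat H$ to the axis $\R e_1$. Given parameters $\tau,\vartheta,\nu,m$, choose $c_1,c_2$ so that
\[
W'(0)=\tau\alpha\nu^2\vartheta-\hat H'(\tau m),\qquad W''(0)=-\alpha\nu^2 .
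\]
For $w=\tau\hat w$, the equation $\alpha\Delta w=W'(w)+\hat H'(\tau m)$ becomes $\Delta\hat w+\nu^2(\hat w-\vartheta)=O(\tau)$ with a smooth right side. Its radial solution with $\hat w(0)=1$ depends smoothly on the parameters in $C^2[0,R]$. We require $\hat w(R)=\hat w'(R)=0$ and $m=\int_{B_R}\hat w$.

For $\tau=0$ the solution is $\hat w_0=\vartheta+(1-\vartheta)\mathsf J(\nu|x|)$. The requirements then hold for $\nu=j_1/R$, $\vartheta=-\mathsf J(j_1)/(1-\mathsf J(j_1))\in(0,1)$ and $m=\vartheta\pi R^2$. Their Jacobian in $(\vartheta,\nu,m)$ is triangular, with the nonzero diagonal entries $1-\mathsf J(j_1)$, $(1-\vartheta)j_1\mathsf J''(j_1)$ and $1$. The implicit function theorem gives a solution for small $\tau>0$, which we extend by zero. Since $\hat w_0$ decreases strictly and $\hat w_0''(R)>0$, we obtain (i).

The component $1$ of $\Phi_0'(w_p)$ vanishes on $B_R(p)$. On $\omega\setminus B_R(p)$ it equals $\chi\tau\alpha\nu^2\vartheta+(1-\chi)\hat H'(\tau m)$. All remaining entries equal those of $H'(0)$ up to $O(\tau)$. This proves (ii).

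It suffices to prove (iii) for the limit $q$ of the Hessians as $\tau\to0$. For $h=h_1e_1$ with $h_1\in H_0^1(B_R(p))$ we have
\[
q(h)=\alpha q_0(h_1)+\hat H''(0)\Big(\int h_1\Big)^2,\qquad q_0(h_1)=\int|\nabla h_1|^2-\nu^2h_1^2 .
\]
We may take $p=0$ for this form. The number $\nu^2$ is the second Dirichlet eigenvalue of the disc. So $q_0$ has index one, and its kernel is spanned by $\partial_1\hat w_0$ and $\partial_2\hat w_0$. Moreover $q_0(\hat w_0,h_1)=-\nu^2\vartheta\int h_1$, and in particular $q_0(\hat w_0)<0$. Hence $q_0\ge0$ on functions of mean zero, with equality only on the kernel. Writing $h_1=t\hat w_0+h'$ with $\int h'=0$, we get
\[
q(h)=\alpha q_0(h')+t^2\vartheta^2\pi R^2\big(\pi R^2\hat H''(0)-\alpha\nu^2\big).
\]
The bracket is positive by \eqref{eq:par} and Lemma~\ref{lem:dict}. The moment condition excludes the nonzero elements of the kernel. Thus $q$ is positive definite on these $h$.

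If (iii) failed for $q$, there would be $p^n\to p$ and unit vectors $h^n\rightharpoonup h$ that satisfy the moment conditions and $q(h^n)+n|h^n|_{p^n}^2\le1/n$. The form $q-\alpha\|\cdot\|^2$ is weakly continuous. Hence $|h|_p=0$ and $q(h)\le0$, so that $h=0$. But then $q(h^n)\to\alpha$, a contradiction.
\end{proof}

\noindent We fix such a small $w$ and normalize $\Phi_0(w_p)=0$. The radial function $\Psi=\varphi(we_1)\ge w/2$ has support $\overline{B_R}$, and $\Phi(w_p)=V(p):=(\Psi*g)(p)$. Put $\bar g(p)=\sup_{B_R(p)}|g|$. For $v\in\cK$ with $\int v_1>0$ define
\[
p=p(v)=\frac{\int xv_1\,dx}{\int v_1\,dx},\qquad h=v-w_p .
\]
Let $\cT$ be the set of such $v$ with $|p|\le\varrho_1$ and $\|h\|\le\eps$. For small $\eps$ this set is closed, $p$ is Lipschitz near it, and $h$ satisfies the moment condition of Lemma~\ref{lem:drop}(iii).

\begin{lemma}[Estimates near the droplets]\label{lem:tube}
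If $\eps$ and $\|g\|_\infty$ are small, the following holds on $\cT$ with constants independent of $g$.
\begin{itemize}
\item[(i)] $c\|h\|^2-C\bar g(p)^2\le\Phi(v)-V(p)\le C\big(s_\Phi(v)^2+\bar g(p)^2\big)$.
\item[(ii)] If $s_\Phi(v)=0$, then $\|h\|\le C\bar g(p)$, and $v$ is supported in the disc of radius $R+C\|h\|^{1/4}$ about $p$. Moreover $\varphi(v)\ge0$ and $\int\varphi(v)\nabla g\,dx=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $E=\|h\|^2+|h|_p$. Since $v\ge0$, Lemma~\ref{lem:drop}(ii) shows that $\Phi_0'(w_p)h$ is comparable to $|h|_p\le C\eps$. Taylor's formula and Lemma~\ref{lem:drop}(iii) give $cE\le\Phi_0(v)\le CE$ and $\Phi_0'(v)h\ge cE$. The difference $\ell=\Phi-\Phi_0$ satisfies
\[
|\ell(v)-V(p)|+|\ell'(v)h|\le C\|g\|_\infty|h|_p+C\bar g(p)\|h\|\le\tfrac c2E+C\bar g(p)^2 .
\]
With $\Phi'(v)h\le s_\Phi(v)\|h\|$ we obtain $E\le C(s_\Phi(v)^2+\bar g(p)^2)$. This proves (i) and the first claim of (ii).

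If $s_\Phi(v)=0$, each $v_i$ solves an obstacle problem with constant obstacles. The Lewy--Stampacchia inequality \cite{Rod} gives $\alpha|\Delta v_i|\le|\cN_i(v)|$. So $h$ is bounded in $H^2(\Omega)$, and interpolation yields $\|h\|_\infty\le C\|h\|^{1/2}$. In particular the upper bounds are inactive. By \eqref{eq:N} and Lemma~\ref{lem:drop}(ii), we have $\cN_i(v)\ge c$ on $\Omega$ for $i=0,2$, and outside $B_R(p)$ for $i=1$. Testing with $v_i$ gives $v_0=v_2=0$.

For $v_1$ we use Caffarelli's nondegeneracy argument \cite{Caf}. Suppose that $v_1(\bar x)>0$ and $t=|\bar x-p|-R>0$. The function $v_1-\frac c{4\alpha}|x-\bar x|^2$ is subharmonic on $\{v_1>0\}\cap B_t(\bar x)$ and positive at $\bar x$. It is therefore positive at some point of $\partial B_t(\bar x)$. This gives $t^2\le C\|h\|_\infty$, which is the bound on the support.

Thus $v=v_1e_1\in H^2$ is uniformly small and has compact support in $B$. In particular $\varphi(v)\ge0$. The small translates of $v$ form a $C^1$ family in $\cK$ on which $\Phi_0$ is constant. By stationarity the derivative of $\Phi$ along this family vanishes at $v$, and this derivative is $\int\varphi(v)\nabla g$.
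\end{proof}

\subsection{Spiral potentials}
The droplet feels $g$ only on its own support. By the next lemma this still allows us to approximate any potential outside a disc, with no error at all inside it.

\begin{lemma}[Approximation]\label{lem:dense}
Let $U\in C^\infty(\R^2)$ vanish near $\overline{B_t}$. Then $U$ is a limit in $C^1(\overline{B_{\varrho_1}})$ of functions $\Psi*g$ with $g\in C_c^\infty(\R^2\setminus\overline{B_{R+t}})$.
\end{lemma}
\begin{proof}
A continuous functional that annihilates all these functions defines a compactly supported distribution $\mu$ with $\supp(\Psi*\mu)\subset\overline{B_{R+t}}$. The Titchmarsh--Lions theorem \cite[Theorem~4.3.3]{Hor} states that, for compactly supported distributions, the convex hulls of the supports add under convolution. Hence $\supp\mu\subset\overline{B_t}$ and $\mu(U)=0$. The Hahn--Banach theorem gives the claim.
\end{proof}

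\noindent We will use the following consequence of $2x\cdot p=|x|^2+|p|^2-|x-p|^2$:
\begin{equation}\label{eq:angle}
x\cdot p>0\quad\text{if }|x|>R+\varrho_*\ge|x-p| .
\end{equation}

\begin{lemma}[One stage]\label{lem:stage}
Let $t_0<\dots<t_5$ be points of $(\varrho_*,\varrho_1]$ with equal spacing $d$. There are $g\in C_c^\infty(\omega)$ with $\supp g\subset\supp\chi$ and $\eta\in(0,d)$ such that $V=\Psi*g$ has the following properties on $\overline{B_{\varrho_1}}$.
\begin{itemize}
\item[(i)] $g=0$ on $B_{R+t_0}$. On $B_{R+t_2}$, $g$ is a nondecreasing function of $|x|$.
\item[(ii)] $V\ge\eta\bar g^2$, and $V(p)>0$ for $|p|>t_0$.
\item[(iii)] $|\nabla V(p)|\ge\eta$ for $|p|\ge t_1$, and $\nabla V(p)\cdot p/|p|\ge\eta$ for $|p|\ge t_4$.
\item[(iv)] Let $p^0,\dots,p^m$ have steps of length at most $\eta$, with $|p^0|\ge t_4$ and $|p^m|\le t_2$. If $V(p^j)\le V(p^i)+\eta$ for all $i\le j$, then every point of $\partial B_{t_3}$ is within distance $d$ of some $p^j$.
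\end{itemize}
Every small positive multiple of $g$ has the same properties, with a smaller $\eta$.
\end{lemma}
\begin{proof}
Let $g_0=\chi\exp(-1/(|x|-R-t_0))$ for $|x|>R+t_0$, and $g_0=0$ otherwise. The radial function $U=\Psi*g_0$ vanishes for $|p|\le t_0$. By \eqref{eq:angle}, $U'>0$ on $(t_0,\varrho_1]$. Let $|p|=t_0+t$ with $t>0$ small. Integrating only over the disc of radius $t/8$ about $p+(R-t/4)p/|p|$, we find
\[
U(p)\ge ct^4e^{-8/(5t)}\ge ce^{-2/t}=c\,\bar g_0(p)^2 .
\]

Choose $0\le A\in C_c^\infty((t_2,t_4))$ with $|A'|\le U'/2$ and $A=A_0>0$ near $t_3$. In polar coordinates $(\varrho,\theta)$ consider
\[
\tilde V=U(\varrho)+A(\varrho)\cos(\theta-M\varrho).
\]
Then $\tilde V\ge U/2$ and $(\partial_\varrho+M\partial_\theta)\tilde V\ge U'/2$. Take $M$ so large that the annulus $t_3-10\pi/M\le\varrho\le t_3$ has width less than $d/2$, that $A=A_0$ on it, and that $U$ varies there by at most $A_0/4$. Apply Lemma~\ref{lem:dense} to $\tilde V-U$ with $t=t_2$. Multiply the resulting function by $\chi$ and add it to $g_0$. If the approximation is fine enough, then (i)--(iii) hold for small $\eta$, and $|V-\tilde V|\le A_0/8$.

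A sequence as in (iv) contains a block of consecutive points in the annulus that starts within $\eta$ of its outer boundary and ends within $\eta$ of its inner boundary. Lift the angle $\theta$ along this block, and suppose that it oscillates by at most $2\pi$. For small $\eta$, the phase $\theta-M\varrho$ then increases by at least $6\pi$ in small increments. Its cosine is thus at most $-\frac12$ at some point and at least $\frac12$ at a later one. Between these points $V$ increases by at least $A_0/2>\eta$, which is excluded. So $\theta$ oscillates by more than $2\pi$, and (iv) follows. The last assertion is immediate.
\end{proof}

\noindent Choose radii $\varrho_1>\varrho_2>\dots$ that tend to $\varrho_*$. Apply Lemma~\ref{lem:stage} to $\varrho_{n+1}=t_{n,0}<\dots<t_{n,5}=\varrho_n$, and call the results $g_n,V_n,\eta_n$. We may assume that $\|g_n\|_{C^n}\le1$ and that $\eta_n$ decreases to zero. With a small $\bar\eps>0$ we finally set
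\begin{equation}\label{eq:g}
g=\sum_{n\ge1}\eps_ng_n,\qquad0<\eps_n\le\bar\eps\,2^{-n}\eta_{n+1}^4,\qquad\eps_{n+1}\le\eps_n^2 .
\end{equation}
For $|p|\le\varrho_n$ the functions $g_1,\dots,g_{n-1}$ vanish on $B_R(p)$. Therefore
\begin{equation}\label{eq:size}
\bar g(p)+V(p)+|\nabla V(p)|\le C\eps_n\quad\text{for }|p|\le\varrho_n .
\end{equation}
Lemma~\ref{lem:stage}(ii) and the Cauchy--Schwarz inequality give $\bar g^2\le(\sum_n\eps_n/\eta_n)V\le\bar\eps V$. By Lemma~\ref{lem:tube}(i),
\begin{equation}\label{eq:positive}
\Phi(v)\ge\tfrac12V(p)+c\|h\|^2\ge0\quad\text{on }\cT,\qquad V(p)>0\iff|p|>\varrho_* .
\end{equation}

\begin{lemma}[No stationary points on the way]\label{lem:nocrit}
No $v\in\cT$ with $\varrho_*<|p|\le\varrho_2$ satisfies $s_\Phi(v)=0$.
\end{lemma}
\begin{proof}
Suppose that $v$ is such a point. We use Lemma~\ref{lem:tube}(ii) and the relation $\int\varphi(v)\nabla g_n=\nabla V_n(p)+O(\|h\|)$. One of the following two cases occurs for some $n\ge2$.

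Let $t_{n,1}\le|p|\le t_{n,4}$. Then $\|h\|\le C\eps_n$, so $v$ is supported in $B_{R+\eta_n}(p)$ by \eqref{eq:g}. The functions $g_1,\dots,g_{n-1}$ vanish there. Hence $|\int\varphi(v)\nabla g|\ge\eps_n(\eta_n-C\eps_n)>0$.

Let $t_{n,4}\le|p|\le t_{n-1,1}$. Then $\|h\|\le C\eps_{n-1}$, and again $v$ is supported in $B_{R+\eta_n}(p)$. There $g_1,\dots,g_{n-2}$ vanish. By Lemma~\ref{lem:stage}(i) and \eqref{eq:angle}, $p\cdot\nabla g_{n-1}\ge0$ on the support of $v$. Hence $\frac p{|p|}\cdot\int\varphi(v)\nabla g\ge\eps_n(\eta_n-C\eps_{n-1})>0$.

Both cases contradict Lemma~\ref{lem:tube}(ii).
\end{proof}

\subsection{The cluster set}
Let $\Gamma=\{a+w_p:|p|=\varrho_*\}$. Recall that $J$ has the KL property at a point with value $J^*$ if $\phi'(J-J^*)\dist(0,\partial J)\ge1$ at all nearby points whose value is slightly larger than $J^*$. Here $\phi$ is continuous, concave and increasing, $C^1$ away from zero, and $\phi(0)=0$.

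\begin{theorem}[A circle of cluster points]\label{thm:circle}
Let Assumption~\ref{ass} hold with $Q=2$, and assume \eqref{eq:par}. There are data $f_l^\delta=F(a)_l+\mathcal Fy_l$ with $y_l\in C_c^\infty(\Omega)$ for which the following statements hold.
\begin{itemize}
\item[(i)] Every $u\in\Gamma$, together with an optimal $z$, is a local minimizer of $J$.
\item[(ii)] For all $\sigma,\sigma'>0$ there is a relatively open set $\mathcal O\subset\dom J$ whose closure contains these minimizers and which has the following property. For every sequence that starts in $\mathcal O$ and satisfies (D1)--(D3), we have $\dist(u^k,\Gamma)\to0$ in $H^1$, and every point of $\Gamma$ is a cluster point of $(u^k)$. In particular $(u^k)$ does not converge, even weakly.
\item[(iii)] $J$ fails to have the KL property at one of these minimizers.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (i) follows from \eqref{eq:positive}. For (ii), constants may depend on $\sigma$ and $\sigma'$, and we write $p^k=p(v^k)$. Put
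\[
\mathcal O_n=\{(a+v,z):v\in\cT,\ |p|>\varrho_n,\ J(a+v,z)<\eta_n^3\},\qquad\mathcal O=\bigcup_{n\ge n_0}\mathcal O_n ,
\]
with $n_0$ large. By \eqref{eq:positive}, every $v\in\cT$ with $\Phi(v)<\eta_{n_0}^3$ has $|p|<\varrho_2$ and lies at a fixed positive distance from $\cK\setminus\cT$. So $\mathcal O$ is relatively open. By \eqref{eq:g} and \eqref{eq:size}, $\mathcal O_n$ contains $(a+w_p,z)$ if $\varrho_n<|p|\le\varrho_{n-1}$ and $z$ is optimal. The set of optimal $z$ does not depend on $p$, which proves the claim on the closure. Now let a sequence start in $\mathcal O_n$ with $n\ge n_0$.

Step I: The sequence crosses stage $n$. By Lemma~\ref{lem:jump} it stays in $\cT$, and $|p^{k+1}-p^k|\le C\eta_n^{3/2}\le\eta_n$. By (D3) and Lemma~\ref{lem:dict}, $s_\Phi(v^k)\to0$. Take a weakly convergent subsequence and insert its limit as $v'$ in \eqref{eq:slope}. Since $\cN$ is bounded, the convergence is strong, and the limit is stationary. By Lemma~\ref{lem:nocrit} the limit has $|p|\le\varrho_*$.

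Hence there is a first index $k_2$ with $|p^{k_2}|\le t_{n,2}$, and $|p^{k_2}|>\varrho_{n+1}$. Let $k_0$ be the least index such that $|p^k|\le\varrho_n$ for $k_0\le k\le k_2$. Then $|p^{k_0}|\ge\varrho_n-C\eta_n^{3/2}$.

Step II: The excess energy is lost before the spiral is reached. For $k_0\le k\le k_2$ put $E_k=J_k-V(p^k)+C_0\eps_n^2$. Here $C_0$ is chosen by Lemma~\ref{lem:tube}(i) so that $E_k\ge0$. Let $\delta_k=J_{k-1}-J_k$. For $k_0<k\le k_2$, (D1) gives $|p^k-p^{k-1}|\le C\sqrt{\delta_k}$. With \eqref{eq:size} this yields $\delta_k\le E_{k-1}-E_k+C\eps_n\sqrt{\delta_k}$, and therefore
\[
\delta_k\le2(E_{k-1}-E_k)+C\eps_n^2 .
\]
On the other hand, Lemmas~\ref{lem:dict} and~\ref{lem:tube} and (D3) give $E_k\le C(\delta_k+\eps_n^2)$. Thus $E_k\le qE_{k-1}+C\eps_n^2$ with some $q<1$ independent of $n$. It follows that
\[
E_k\le q^{k-k_0}\eta_n^3+C\eps_n^2 .
\]
Let $k_1\ge k_0$ be the first index with $q^{k_1-k_0}\eta_n^3\le\eps_n^2$. For $k_0<k\le\min\{k_1,k_2\}$ we have $\delta_k\le Cq^{k-1-k_0}\eta_n^3$. During this time $p^k$ therefore travels at most $C\eta_n^{3/2}$. Consequently $k_1<k_2$ and $|p^{k_1}|\ge t_{n,4}$.

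Step III: The droplet makes a full turn. For $k_1\le k\le k_2$, Step II and \eqref{eq:g} give $|J_k-\eps_nV_n(p^k)|\le C\eps_n^2$. Since $J_k$ decreases and $C\eps_n\le\eta_n$, Lemma~\ref{lem:stage}(iv) applies to $p^{k_1},\dots,p^{k_2}$. So these points come within $\varrho_n-\varrho_{n+1}$ of every point of $\partial B_{t_{n,3}}$. Moreover $J_{k_2}\le C\eps_n<\eta_{n+1}^3$, so the iterate $k_2$ belongs to $\mathcal O_{n+1}$.

We can thus repeat Steps I--III for all later stages. It follows that $J_k\to0$, that $|p^k|>\varrho_*$ for all $k$, and that $(p^k)$ accumulates at every point of $\partial B_{\varrho_*}$. By \eqref{eq:positive}, $|p^k|\to\varrho_*$ and $v^k-w_{p^k}\to0$. This proves (ii).

Step IV: Failure of the KL property. Run the algorithm from a point of $\mathcal O$. This is possible because $\sigma'$ in Lemma~\ref{lem:descent} is uniform on sublevel sets. The iterates approach their compact cluster set, which consists of minimizers as in (i), and $J_k>0$. Suppose that $J$ had the KL property at each cluster point. A finite cover would give a single $\phi$ with $\phi'(J_k)s_k\ge1$ for all large $k$. As in \cite{ABS}, concavity and (D3) would then yield
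\[
\delta_{k+1}\le C\big(\phi(J_k)-\phi(J_{k+1})\big)\sqrt{\delta_k},\qquad\text{hence}\qquad2\sqrt{\delta_{k+1}}\le\sqrt{\delta_k}+C\big(\phi(J_k)-\phi(J_{k+1})\big).
\]
Thus $\sum_k\sqrt{\delta_k}<\infty$, and $(u^k)$ would converge by (D1). This contradicts (ii).
\end{proof}

\begin{remark}
The droplet moves inside a single cell. The dictionary term stabilizes its mass, through $\hat H''(0)$ in Lemma~\ref{lem:drop}, but does not see its position. The phenomenon belongs to the function space formulation. After a finite difference discretization of $u$ the objective is subanalytic, and the argument of Step IV proves that the discrete parameter maps converge.
\end{remark}

\section{Conclusion and Outlook}
Two limitations of the global theory in \cite{DHS} are present in the qMRI model itself, in the setting of Section~\ref{sec:model}. For estimates with polynomial dependence on the data, the best exponent lies between $\frac12$ and $\frac12+O(\sqrt{r/L})$ for generic long pulse sequences. If $75\alpha\le\lambda(K-1)$, convergence of the parameter maps can fail for smooth data, from initial values arbitrarily close to a local minimizer. More work in the dictionary step removes neither obstruction.

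Both results are worst-case statements and say nothing about typical noise. The data in Theorem~\ref{thm:rate} depend on $n$, so the best asymptotic exponent for a single fixed instance remains open. The exact worst-case exponent for a fixed short pulse sequence is also unknown. The data in Theorem~\ref{thm:circle} are smooth but not analytic, and we do not know whether finitely many Fourier samples can produce the same behaviour.

\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:dict}}
It suffices to treat one component, and we omit the factor $\lambda$. Let $X$ be the patch matrix, with columns $x_j$. At $v=0$ all columns equal $Ae$, where $e=K^{-1/2}(1,\dots,1)^\top$ and $A=a_i\sqrt K$. Let $d_1,\dots,d_K$ be the columns of $D$. Minimizing over $C$ by soft thresholding leaves
\[
G(X,D)=\tfrac12\|X\|_F^2-\tfrac12\sum_{j,k}(|d_k\cdot x_j|-\beta)_+^2 .
\]
Every cell belongs to $K$ patches. If $A<\beta$, then $G=\frac12\|X\|_F^2$ for all $D$ when the cell means of $v$ are small. In this case (i) is immediate, and $\hat H''(0)$ has the entry $\lambda KN^4$.

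Let $A>\beta$. For $t\in[0,A]$ we have $(t-\beta)_+\le t(1-\beta/A)$, with equality only at the endpoints. So at $v=0$ the minimizers $D$ are exactly those with a column $\pm e$. By compactness, for small cell means and small $\zeta$, one column is $\pm d$ with $d$ close to $e$. The coefficients of the other columns are then below the threshold, and
\[
G(X,D)=\tilde G(X,d):=\tfrac12\|X\|_F^2-\tfrac12\sum_j(d\cdot x_j-\beta)^2 .
\]
At $v=0$ this function has a nondegenerate minimum on the unit sphere at $d=e$. The minimizer $d(X)$ and the minimum value are therefore smooth, and
\begin{equation}\label{eq:PL}
G(X,D)-\min G(X,\cdot)\le C|\operatorname{grad}_DG(X,D)|^2 .
\end{equation}
This inequality is trivial for $A<\beta$.

With periodic patches, $\sum_jx_j$ is parallel to $e$. Hence the spherical gradient of $\tilde G(X,\cdot)$ at $e$ is of second order in the cell means, and so is $d(X)-e$. Up to terms of third order, the minimum value thus equals
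\[
\tilde G(X,e)=\sum_j\Big(\tfrac12|x_j-(e\cdot x_j)e|^2+\beta\,e\cdot x_j-\tfrac12\beta^2\Big).
\]
Raising one cell mean from $0$ to $t$ increases this by $\beta\sqrt K\,t+\frac12(K-1)t^2$. Since $t=N^2\int v$, statement (i) follows.

For (ii), write $s=\dist(0,\partial J(a+v,z))$. The objective is strongly convex in the coefficients. So they lie within $O(s)$ of their optimal value for the given $D$, and they account for $O(s^2)$ of $\zeta$. The Riemannian gradient in $D$ is Lipschitz in the coefficients, and at the optimal coefficients it equals $\operatorname{grad}_DG$. Hence $|\operatorname{grad}_DG|=O(s)$, and \eqref{eq:PL} gives $\zeta\le Cs^2$.

After shrinking $\eps_0$, the function $\zeta(\cdot,z)$ is nonnegative with uniformly bounded Hessian on a set of cell means twice as large. A step of length $c\sqrt\zeta$ against its gradient then shows that $\|\nabla_v\zeta\|\le C\sqrt\zeta$. Finally $s_\Phi(v)\le s+\|\nabla_v\zeta\|\le Cs$. \qed

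\section*{Appendix B: Generic pulse sequences satisfy (A2)}
The minors in (A2) are analytic in the flip angles and repetition times. It therefore suffices to find one admissible sequence for each class $I$. If $L\ge\max\{r,2\}\binom{Q+2}2$, then $I$ contains $\binom{Q+2}2$ indices at mutual distance at least two. We choose the pulses successively so that each of these indices raises the rank. For the first index a nonzero signal suffices.

Suppose that a nonzero linear combination $\mathcal L$ of derivatives of order at most $Q$ at $(a_1,a_2)$ annihilates the signals selected so far. The last two pulses before the next selected index are still free. Give them the flip angles $\theta,\pi/2$ and the repetition times $t,t'$. The magnetization stays in the plane orthogonal to the first axis. So the mean of the signals for $\theta$ and $\theta+\pi$ is a nonzero constant multiple of $e^{-t'/T_2}(1-e^{-t/T_1})$.

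Suppose that $\mathcal L$ annihilated this function for all $t,t'>0$. Letting $t\to\infty$, we would find that it annihilates $e^{-t'/T_2}$, and hence also $e^{-t/T_1-t'/T_2}$. Since $(1/T_1,1/T_2)$ are local coordinates, this forces $\mathcal L=0$. Thus some choice of the two pulses raises the rank. \qed

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005).
\bibitem{ARS} V. Agostiniani, R. Rossi, G. Savar\'e, Singularly perturbed gradient flows and evolution of critical points in infinite dimensions, arXiv:2603.17458 (2026).
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013).
\bibitem{Caf} L. A. Caffarelli, The obstacle problem revisited, \emph{J. Fourier Anal. Appl.} 4 (1998).
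\bibitem{CL} E. A. Carlen, M. Loss, Sharp constant in Nash's inequality, \emph{Internat. Math. Res. Notices} (1993).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{CGT} C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, \emph{SIAM J. Optim.} 20 (2010).
\bibitem{CSV} M. Colombo, L. Spolaor, B. Velichkov, On the asymptotic behavior of the solutions to parabolic variational inequalities, \emph{J. Reine Angew. Math.} 768 (2020).
\bibitem{DHP} G. Dong, M. Hinterm\"uller, K. Papafitsoros, Quantitative magnetic resonance imaging: from fingerprinting to integrated physics-based models, \emph{SIAM J. Imaging Sci.} 12 (2019).
\bibitem{DHS} G. Dong, M. Hinterm\"uller, C. Sirotenko, Dictionary learning based regularization in quantitative MRI: a nested alternating optimization framework, arXiv:2506.11977 (2025).
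\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015).
\bibitem{GSS} E. Gur, S. Sabach, S. Shtern, Convergent nested alternating minimization algorithms for nonconvex optimization problems, \emph{Math. Oper. Res.} 48 (2023).
\bibitem{GO} M. G\"urb\"uzbalaban, M. L. Overton, On Nesterov's nonsmooth Chebyshev--Rosenbrock functions, \emph{Nonlinear Anal.} 75 (2012).
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{Jar} F. Jarre, On Nesterov's smooth Chebyshev--Rosenbrock function, \emph{Optim. Methods Softw.} 28 (2013).
\bibitem{Ma} D. Ma et al., Magnetic resonance fingerprinting, \emph{Nature} 495 (2013).
\bibitem{PdM} J. Palis, W. de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.
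\bibitem{Pol} P. Pol\'a\v cik, High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, \emph{J. Differential Equations} 119 (1995).
\bibitem{PS} P. Pol\'a\v cik, F. Simondon, Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains, \emph{J. Differential Equations} 186 (2002).
\bibitem{RB} S. Ravishankar, Y. Bresler, Efficient blind compressed sensing using sparsifying transforms with convergence guarantees and application to magnetic resonance imaging, \emph{SIAM J. Imaging Sci.} 8 (2015).
\bibitem{Rod} J.-F. Rodrigues, \emph{Obstacle Problems in Mathematical Physics}, North-Holland, 1987.
\bibitem{Sim} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, \emph{Ann. of Math.} 118 (1983).
\end{thebibliography}

\end{document}
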